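\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Exact Price of Plug-and-Play Linear Frequency Control for Loads with Quadratic Dynamic Disutilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible loads can balance a power grid by responding to its frequency. After a step change in generation, the decentralized multi-block ADMM of Brooks, Hager, and Zhu reaches the optimal allocation although each load knows only its own disutility. We determine what this information structure costs when generation varies in time and disutility depends on the whole consumption trajectory. We assume time-invariant quadratic disutilities, a noise-free common signal, and exact balance in every period. Each load applies a causal linear time-invariant filter chosen from its own disutility, and the design must work for any number of loads. For every class of such disutilities, we give an exact formula for the best competitive ratio against a clairvoyant planner. The ratio is finite if and only if the class, up to a common weight, satisfies a uniform Muckenhoupt $A_2$ condition. For loads that penalize energy, power, and ramping over an effective horizon of $T$ periods, the ratio is exactly $T$, whereas causal filters designed for a known fleet achieve less than $16$. With $m$ common signals, each clearing one linear market, the ratio for these loads is $\Theta(T^{1/m})$, uniformly in $m$. Thus on the order of $\log T$ signals are necessary and sufficient for a bounded ratio.
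\end{abstract}

\section{Introduction}
A power grid has to absorb every fluctuation in generation, and flexible loads can take over much of this task from reserve generators. There are too many loads to schedule centrally, and their owners may not wish to disclose their preferences. An old proposal is therefore to let each load respond to the grid frequency, which all of them can measure~\cite{schweppe}.

For a single step change in generation, nothing is lost by doing so. Zhao, Topcu, and Low~\cite{zhao} obtained the allocation of least total disutility by dual ascent. Brooks, Hager, and Zhu~\cite{bhz} obtained it for nonsmooth, strongly convex disutilities and exact measurements with their decentralized multi-block ADMM (DM-ADMM). The resulting allocation is \emph{plug-and-play}: each load's consumption is determined by its own disutility and one common signal, whatever other loads are present.

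The starting point of this work is a pair of observations in~\cite{bhz}. First, real disutilities are dynamic: a ventilation system tolerates changes that are band-limited, and a smelter tolerates changes that do not last long. Second, generation varies in time, a case which~\cite{bhz} leaves open. Together they raise a new difficulty. Slow fluctuations should go to some loads and fast ones to others, and the dividing line depends on the fleet, which no load knows. Can one common signal still do the work of a planner?

We answer this question for quadratic disutilities and linear time-invariant responses, with a noise-free signal, exact balance in each period, and no bound on the number of loads. Performance is measured by the worst ratio of total disutility to that of a planner who knows the fleet and the future.
\begin{itemize}
\item For every class of disutilities, the best plug-and-play ratio is given exactly by weighted norms of the Riesz projection. Nothing is lost by requiring the loads to be passive (Theorem~\ref{th:main}).
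\item For loads that penalize energy, power, and ramping over an effective horizon $T$, the best ratio is exactly $T$. If the energy term, or the ramping term, is absent from all loads, it is an explicit function asymptotic to $4\pi^{-4}\ln^2T$ (Theorem~\ref{th:exact}). Causal filters designed for a known fleet achieve $16$ and $2$, respectively (Proposition~\ref{pr:central}). The growth in $T$ therefore comes from the plug-and-play requirement and not from the lack of forecasts.
\item For the three-term class and $m$ common signals, each clearing one linear market, the best ratio is $T^{1/m}$ up to absolute constants (Theorem~\ref{th:m}).
\end{itemize}
The obstruction is a gain--phase conflict. Ideally, the gain of a load that penalizes energy, relative to one that penalizes ramping, grows like the fourth power of the frequency of the fluctuation. A causal filter pays for such a slope with a large phase shift. Once two loads are half a cycle apart, some mixture of the two cancels.

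Earlier work on local frequency response establishes stability and steady-state optimality through passivity~\cite{kasis}, scale-free robustness~\cite{pates}, and trade-offs for particular controllers~\cite{weitenberg}. Prices computed from frequency are studied in~\cite{liu}. Dividing a disturbance among dynamic resources by filters is proposed in~\cite{barooah,haberle}, and our upper bound for $m$ signals uses the band splitting of~\cite{barooah}. The cost of causality for a known system is studied in~\cite{li,goel,sabag}. The cost of designing each controller from local model data was introduced in~\cite{langbort,farokhi}, for static state feedback. To our knowledge, the optimal ratio under the information structure of~\cite{bhz} has not been determined before.

Our main tool is the Helson--Szeg\H{o} theorem~\cite{hs}. A common multiplier for a family of transfer functions is familiar from robust positive-real design~\cite{anderson}, and the use of hyperbolic geometry for gain margins goes back to~\cite{kt}.

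Section~\ref{sec:prob} states the problem, and Section~\ref{sec:rule} explains how passive rules run on top of DM-ADMM. Section~\ref{sec:analysis} contains the theorems. Section~\ref{sec:num} evaluates them numerically, and Section~\ref{sec:conc} concludes. Supporting proofs are in the Appendix.

\section{Problem Formulation}\label{sec:prob}
Time is divided into periods $k\in\mathbb Z$. The change in generation is a nonzero, finitely supported real sequence $C=(C^k)$, and load $i$ changes its consumption by $x_i=(x_i^k)$. We identify a sequence $x$ with $\sum_kx^kz^k$, so that $z$ is the unit delay. Unless another measure is shown, integrals are taken over the unit circle with normalized arc length. A function on the circle is \emph{even} if it takes the same value at $z$ and $\bar z$. We write $H^p$ for the Hardy spaces of the unit disc and use their standard properties~\cite{garnett}.

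\begin{assumption}\label{as:quad}
The disutility of load $i$ is $f_i(x)=\int q_i|x|^2$ for $x\in\ell^2(\mathbb Z)$, and $+\infty$ otherwise. Its \emph{type} $q_i$ is continuous, strictly positive, and even, and belongs to a given nonempty class $\Q$.
\end{assumption}

A \emph{fleet} is a finite list $q_1,\dots,q_n$ of types, with repetitions allowed. The clairvoyant planner solves the trajectory version of the problem in~\cite{bhz}, without box constraints:
\begin{equation}\label{eq:opt}
p^\star(C)=\min\Big\{\sum_{i=1}^nf_i(x_i):\ \sum_{i=1}^nx_i^k=C^k\text{ for all }k\Big\}.
\end{equation}

A \emph{causal filter} is a real formal power series in $z$, acting on sequences that vanish for all sufficiently negative $k$. It need not be rational or stable.

\begin{assumption}\label{as:pnp}
All loads observe the same scalar signal $y$ without error, and $x_i=K_{q_i}y$. The causal filter $K_q$ depends only on $q$ and on the class $\Q$.
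\end{assumption}
\begin{assumption}\label{as:bal}
The signal is such that $\sum_ix_i^k=C^k$ in every period.
\end{assumption}

The signal may be a frequency deviation, a multiplier, or a price. However it is produced, the assumptions force
\begin{equation}\label{eq:share}
x_i=S_iC,\qquad S_i=K_{q_i}\Big/\sum_{j=1}^nK_{q_j}.
\end{equation}
We call $(K_q)_{q\in\Q}$ a \emph{rule} if, for every fleet, the denominator is nonzero and the \emph{shares} $S_i$ are causal filters. The \emph{ratio} of a rule is the supremum of $\sum_if_i(S_iC)/p^\star(C)$ over all fleets and all $C$. Let $R(\Q)$ be the infimum of the ratios of all rules.

Our main example has a parameter $0<\gamma<1$ and consists of the disutilities
\begin{equation}\label{eq:three}
f(x)=\sum_k\Big[a\,(e^k)^2+b\,(x^k)^2+c\,(x^k-\gamma x^{k-1})^2\Big],\qquad e^k=\gamma e^{k-1}+x^k,
\end{equation}
with $a,b,c\ge0$ not all zero. The terms penalize accumulated energy, power, and ramping. Put
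\[
\Delta=1-\gamma z,\qquad T=\frac1{1-\gamma^2}.
\]
The type of~\eqref{eq:three} is $q=a|\Delta|^{-2}+b+c|\Delta|^2$. Let $\Q_3$ be the class of all these types. Let $\Q_2$ be either the subclass with $a=0$ or the subclass with $c=0$.

An equivalent model uses the plain cumulative energy and the plain ramp $x^k-x^{k-1}$, and discounts period $k$ by $\gamma^{2k}$. Multiplying every signal by $\gamma^k$ turns that model into~\eqref{eq:three} and maps rules to rules. Hence we call $T=\sum_{k\ge0}\gamma^{2k}$ the \emph{effective horizon}.

\section{Passive Plug-and-Play Rules}\label{sec:rule}
A rule is \emph{passive} if every $K_q$ is analytic with positive real part in the open disc. Write $K_{q_i}=\sum_{l\ge0}K_{i,l}z^l$. Passivity gives $K_{i,0}>0$, so the rule can be run as follows.

\medskip
\noindent\begin{tabular}{p{0.95\linewidth}}
\textsc{Passive Plug-and-Play Rule}, period $k$\\\hline
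1. Load $i$ computes the set point $\bar x_i^k=\sum_{l\ge1}K_{i,l}\,y^{k-l}$.\\
2. The loads minimize $\sum_i(x_i^k-\bar x_i^k)^2/(2K_{i,0})$ subject to $\sum_ix_i^k=C^k$.\\
3. Load $i$ records $y^k=(x_i^k-\bar x_i^k)/K_{i,0}$, which is the same for all $i$.\\\hline
\end{tabular}
\medskip

Step 2 is a strongly convex instance of the static problem of~\cite{bhz}. With exact frequency measurements and a small enough step size, DM-ADMM converges to its solution. Assumption~\ref{as:bal} idealizes this inner iteration as converging within the period.

For $\Q_3$ we will show that the rule
\begin{equation}\label{eq:rlc}
K_q=\big(Ta\Delta^{-1}+b+c\Delta\big)^{-1}
\end{equation}
is optimal. It amounts to minimizing, in each period, the sum over the loads of the current term of~\eqref{eq:three}, with $a$ replaced by $Ta$.

\section{Optimal Competitive Ratios}\label{sec:analysis}
\subsection{An Exact Formula for Every Class}
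For a given fleet, let $W_i$ and $W$ be the real outer functions with $|W_i|^2=q_i$ and $|W|^{-2}=\sum_i1/q_i$ on the circle. They are invertible in $H^\infty$.

\begin{lemma}\label{le:freq}
Fix a fleet and causal filters $S_1,\dots,S_n$. Then $\sup_C\sum_if_i(S_iC)/p^\star(C)$ is finite if and only if all $S_i\in H^\infty$. In that case it is the essential supremum on the circle of
\begin{equation}\label{eq:loss}
L=\Big(\sum_iq_i|S_i|^2\Big)\Big(\sum_i\frac1{q_i}\Big)=\sum_i\Big|\frac{W_iS_i}{W}\Big|^2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

When the shares are given by~\eqref{eq:share} and the filters have boundary values,
\begin{equation}\label{eq:moment}
L=\mathbb E|\zeta|^2\big/|\mathbb E\zeta|^2,
\end{equation}
where $\zeta$ takes the value $q_iK_{q_i}$ with probability proportional to $1/q_i$.

For $R\ge1$ define the disc
\[
\D_R=\big\{\zeta:|\zeta-\sqrt R|^2\le R-1\big\}
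=\big\{e^{u+\ii\theta}:|\theta|<\tfrac\pi2,\ \cosh u\le\sqrt R\cos\theta\big\}.
\]
The two descriptions show that $\D_R$ contains $1$ and is closed under convex combinations, conjugation, inversion, and geometric means. If $R'<R$, then $\D_{R'}$ lies in the interior of $\D_R$.

\begin{lemma}\label{le:disc}
Let $Z\subset\mathbb C\setminus\{0\}$ be nonempty. Then $\mathbb E|\zeta|^2\le R\,|\mathbb E\zeta|^2$ for every finitely supported distribution on $Z$ if and only if $pZ\subset\D_R$ for some $p\in\mathbb C$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

A \emph{weight} is an even, integrable function on the circle that is positive almost everywhere. The Riesz projection $P_+$ deletes the negative powers of $z$. For a weight $v$, let $\chi(v)\in[1,\infty]$ be the least constant such that
\[
\int v\,|P_+g|^2\le\chi(v)\int v\,|g|^2\qquad\text{for all trigonometric polynomials }g.
\]
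Equivalently, $1-1/\chi(v)$ is the largest squared linear correlation between the past and the future of a stationary process with spectral density $v$.

\begin{lemma}[Helson and Szeg\H{o}]\label{le:hs}
For a weight $v$, we have $\chi(v)\le R$ if and only if some $G\in H^1$ satisfies $G/v\in\D_R$ almost everywhere. Such a $G$ can be chosen with real coefficients.
\end{lemma}
\begin{proof}The Appendix derives this form from~\cite{hs}.\end{proof}

Call a zero-free analytic function \emph{sectorial} if $|\arg G|\le\arccos R^{-1/2}$ in the disc. Then $|G|\le\sqrt R\,\re G$, so $G\in H^1$. Sums, reciprocals, and geometric means of sectorial functions are sectorial. By the Poisson formula, the function $G$ in Lemma~\ref{le:hs} is sectorial.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:quad}--\ref{as:bal},
\begin{equation}\label{eq:main}
R(\Q)=\inf_w\ \sup_{q\in\Q}\ \chi(w/q),
\end{equation}
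where $w$ ranges over all weights. The value is unchanged if only passive rules are allowed. It is finite if and only if there is a weight $w$ such that
\begin{equation}\label{eq:a2}
\sup_{q\in\Q}\ \sup_{\text{arcs }I}\ \Big(\frac1{|I|}\int_I\frac wq\Big)\Big(\frac1{|I|}\int_I\frac qw\Big)<\infty .
\end{equation}
\end{theorem}
\begin{proof}
\emph{From a weight to a rule.} Suppose $\chi(w/q)\le R$ for all $q\in\Q$. Lemma~\ref{le:hs} gives real sectorial functions $K_q$ with $qK_q/w\in\D_R$. They form a passive rule. For any fleet, \eqref{eq:moment} and Lemma~\ref{le:disc} give $L\le R$ almost everywhere. Each $S_i$ is a product of two sectorial functions, so it lies in $H^{1/2}$. Its boundary values are bounded, so $S_i\in H^\infty$. By Lemma~\ref{le:freq}, the ratio is at most $R$.

\emph{From a rule to a weight.} Take any rule with ratio $R<\infty$. Fleets of one load show that $K_q\ne0$. Fix $q_0\in\Q$ and put $h_q=K_q/K_{q_0}$.

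We first show that $h_q\in H^\infty$. Consider $n_1$ loads of type $q$ and $n_0$ of type $q_0$, and let $\nu=n_1/n_0$. The second group has total share $t=1/(1+\nu h_q)$. By Lemma~\ref{le:freq}, $t\in H^\infty$ and $|1-t|^2\le R\nu q_0/q$ on the circle. For small $\nu$, the maximum principle gives $|t|\ge1/2$ in the disc. Hence $h_q=(1/t-1)/\nu$ is bounded and analytic. Being nonzero, it has nonzero boundary values almost everywhere.

Choose a countable subclass $\Q_0\ni q_0$ that is dense in $\Q$ for the metric $\|\ln q-\ln q'\|_\infty$. The shares are unchanged if each $K_q$ is replaced by $h_q$. At almost every point of the circle, $L\le R$ for all the countably many fleets from $\Q_0$. The distributions that these fleets produce in~\eqref{eq:moment} approximate every finitely supported distribution on $\{qh_q:q\in\Q_0\}$. So Lemma~\ref{le:disc} gives $p=p(z)$ with
\begin{equation}\label{eq:p}
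p\,q\,h_q\in\D_R\qquad\text{for all }q\in\Q_0 .
\end{equation}
The solutions $p$ form a compact convex set, and we choose its point of least modulus. This choice is measurable, as it is the limit of the corresponding choices for finitely many types. By uniqueness, $p(\bar z)=\overline{p(z)}$.

Taking $q=q_0$ in~\eqref{eq:p} shows that $|p|$ is bounded above and away from zero, and that $\theta=\arg p$ satisfies $|\theta|\le\arccos R^{-1/2}$. Extend $\theta$ harmonically, let $\tilde\theta$ be its conjugate, and set $F=\exp(\ii\theta-\tilde\theta)$. Then $F$ is sectorial and has the same boundary argument as $p$. Therefore
\[
w=F/p=|F|/|p|
\]
is positive, integrable, and even. Now~\eqref{eq:p} says that $Fh_q/(w/q)\in\D_R$, and $Fh_q\in H^1$. By Lemma~\ref{le:hs}, $\chi(w/q)\le R$ for $q\in\Q_0$. Changing $\ln q$ uniformly by at most $\epsilon$ changes $\chi(w/q)$ by a factor of at most $e^{2\epsilon}$. So the bound holds on all of $\Q$. This proves~\eqref{eq:main} and the statement on passivity.

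Finally, the theorem of Hunt, Muckenhoupt, and Wheeden~\cite{hmw} states that $\chi(v)$ and the $A_2$ constant $\sup_I|I|^{-2}\int_Iv\int_Iv^{-1}$ are each bounded in terms of the other. This gives~\eqref{eq:a2}.
\end{proof}

\begin{corollary}\label{co:two}
$R(\Q)$ is unchanged when all finite positive combinations of types are added to $\Q$. For two types, $R(\{q_1,q_2\})=\chi\big(\sqrt{q_1/q_2}\big)$.
\end{corollary}
\begin{proof}
We use Theorem~\ref{th:main} and Lemma~\ref{le:hs}. Suppose that $G_l$ are sectorial with $q_lG_l/w\in\D_R$, and let $q=\sum_lc_lq_l$ with $c_l>0$. Put $G=(\sum_lc_l/G_l)^{-1}$. Then $w/(qG)$ is a convex combination of the points $w/(q_lG_l)\in\D_R$. Hence $qG/w\in\D_R$, which proves the first claim.

For two types, put $G=\sqrt{G_2/G_1}$. Then $G\sqrt{q_2/q_1}$ is the geometric mean of $q_2G_2/w$ and $w/(q_1G_1)$, so $\chi(\sqrt{q_1/q_2})\le R$. Conversely, if $G\sqrt{q_2/q_1}\in\D_R$, take $w=\sqrt{q_1q_2}$, $G_1=1/G$, and $G_2=G$.
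\end{proof}

The lower bound in Theorem~\ref{th:main} survives two changes to the model.

\begin{remark}[Grid dynamics]
Replace Assumption~\ref{as:bal} by $K_0y=C-\sum_ix_i$, where $K_0$ is a fixed causal filter such as a discretized swing equation. Suppose that all $K_q$ are nonzero, that the closed loop is causal, and that $\sum_if_i(x_i)\le Rp^\star(C)$ for every fleet and every $C$. Then $R\ge R(\Q)$, even though the mismatch is not penalized.

Indeed, replicate a fleet $N$ times. The copies of load $i$ have total share $S_i^{(N)}=K_{q_i}/(K_0/N+\sum_jK_{q_j})$. Lemma~\ref{le:freq} and the maximum principle give $\sum_i|W_iS_i^{(N)}/W|^2\le R$ in the disc. Since $1/S_i^{(N)}$ is affine in $1/N$, both of its coefficients are meromorphic in the disc. Letting $N\to\infty$ away from their poles gives the same bound for the shares~\eqref{eq:share}.
\end{remark}

\begin{remark}[Smooth nonlinear rules]
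Replace Assumption~\ref{as:pnp} by $x_i^k=\Phi_{q_i}(y^k,y^{k-1},\dots)$. Suppose that $\Phi_q(0)=0$, that $\Phi_q$ is $C^1$ in every finite set of arguments, and that $\partial\Phi_q/\partial y^k>0$. The ratio is again at least $R(\Q)$. For the input $\epsilon C$, the implicit function theorem shows that each $x_i^k/\epsilon$ converges to the response of the linearized rule as $\epsilon\to0$. Fatou's lemma, applied to $f_i(x)=\sum_k|(W_ix)^k|^2$, transfers any bound on the ratio to that rule.
\end{remark}

\subsection{Energy, Power, and Ramping}
We evaluate $\chi$ with the usual winding-number test for best analytic approximation.

\begin{lemma}\label{le:wind}
Let $v$ be a continuous, strictly positive weight, and let $R>1$. Let $G$ be analytic in the disc and continuous on its closure. If $G/v$ runs once clockwise around $\partial\D_R$ as $z$ runs once counterclockwise around the circle, then $\chi(v)=R$.
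\end{lemma}
\begin{proof}See Appendix.\end{proof}

Let $\mu(\gamma)$ be the Gr\"otzsch modulus: the unit disc slit along $[0,\gamma]$ is conformally equivalent to an annulus with radii $e^{-\mu(\gamma)}$ and $1$. It is classical~\cite{lv} that $\mu(\gamma)=\frac\pi2\,\mathsf K(\sqrt{1-\gamma^2})/\mathsf K(\gamma)$, where $\mathsf K$ is the complete elliptic integral of the first kind. In particular, $\mu(\gamma)\sim\pi^2/(2\ln T)$ as $T\to\infty$.

\begin{theorem}\label{th:exact}
Under Assumptions~\ref{as:quad}--\ref{as:bal}, for every $0<\gamma<1$,
\[
R(\Q_3)=T,\qquad R(\Q_2)=\coth^2\mu(\gamma).
\]
The first value is attained by~\eqref{eq:rlc}. The second is asymptotic to $4\pi^{-4}\ln^2T$ as $T\to\infty$.
\end{theorem}
\begin{proof}
\emph{Three terms.} On the circle, $\eta=\sqrt T\,\bar\Delta$ runs once clockwise around $\partial\D_T$, because $\gamma\sqrt T=\sqrt{T-1}$. Lemma~\ref{le:wind} with $v=|\Delta|^{-2}$ and $G=\sqrt T/\Delta$ gives $\chi(|\Delta|^{-2})=T$. By Corollary~\ref{co:two}, the two types $|\Delta|^{-2}$ and $|\Delta|^2$ already force $R(\Q_3)\ge T$.

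The filters~\eqref{eq:rlc} are rational with positive real part on the closed disc. On the circle,
\[
\frac1{\sqrt T\,K_q}=a|\Delta|^{-2}\,\eta+b\,T^{-1/2}+c|\Delta|^2\,\eta^{-1}.
\]
The points $\eta$, $T^{-1/2}$, and $\eta^{-1}$ lie in $\D_T$. Dividing by $q$ and inverting gives $\sqrt T\,qK_q\in\D_T$. By Lemmas~\ref{le:freq} and~\ref{le:disc}, the ratio is at most $T$.

\emph{Two terms.} For both choices of $\Q_2$, Corollary~\ref{co:two} gives $R(\Q_2)=\chi(|\Delta|)$. Let $\Omega$ be the disc slit along $[0,\gamma]$. With principal square roots, the function
\[
s(z)=\sqrt{1-\gamma z}\,\sqrt{1-\gamma/z}
\]
is analytic in $\Omega$. It equals $|\Delta|$ on the circle and has opposite values on the two sides of the slit.

Write $\mu=\mu(\gamma)$. Let $\phi$ map $\Omega$ conformally onto $\{e^{-\mu}<|\phi|<1\}$, sending the slit to the outer circle, with $\phi(0)=1$. By uniqueness, $\phi(\bar z)=\overline{\phi(z)}$. Hence $\phi(\gamma)=-1$, and $\phi$ has reciprocal values on the two sides of the slit. Define
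\[
G=s\,\frac{1-\phi}{1+\phi}.
\]
Both factors change sign across the open slit, so $G$ extends analytically across it. By Schwarz reflection, $\phi$ is a locally invertible analytic function of $\sqrt{-z}$ near $0$ and of $\sqrt{z-\gamma}$ near $\gamma$. Thus $G$ is bounded near both endpoints, and so it is analytic in the whole disc. It is also continuous up to the circle.

As $z$ runs around the circle, $\phi$ runs once clockwise around $|\phi|=e^{-\mu}$. The map $\phi\mapsto(1-\phi)/(1+\phi)$ preserves orientation and takes the disc $|\phi|\le e^{-\mu}$ onto $\D_R$ with
\[
\sqrt R=\frac{1+e^{-2\mu}}{1-e^{-2\mu}}=\coth\mu .
\]
Lemma~\ref{le:wind} completes the proof.
\end{proof}

The same elliptic quantity occurs in the density-matrix spectrum of the Ising chain~\cite{peschel}, which suggested the closed form for $\Q_2$.

The next result shows that causality alone costs only a constant. Its filters can be run from one signal by taking $x_i=S_iy$ and $y=C$. The only requirement they violate is that of being independent of the fleet.

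\begin{proposition}\label{pr:central}
For every fleet from $\Q_3$ and every $\gamma$, there are causal filters $S_i$, depending on the fleet, with $\sum_iS_i=1$ and $\sum_if_i(S_iC)\le Mp^\star(C)$ for all $C$. Here $M=10+4\sqrt2<16$. For fleets from $\Q_2$, one can take $M=2$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\subsection{Several Common Signals}
A natural remedy is to keep the plug-and-play requirement but clear $m$ markets, each with its own price. An \emph{$m$-signal rule} assigns to each type an $m\times m$ matrix $Y_q$ and a $1\times m$ row $X_q$ of causal filters. It also fixes one $m\times1$ column $U$ of causal filters. The signals $y=(y_1,\dots,y_m)^{\mathsf T}$ and the consumptions are determined by
\[
\sum_iY_{q_i}y=UC,\qquad x_i=X_{q_i}y .
\]
For every fleet, we require that $\det\sum_iY_{q_i}$ be a nonzero power series, and that the shares $S_i=X_{q_i}(\sum_jY_{q_j})^{-1}U$ be causal and sum to $1$. The markets may be coupled, and the traded quantities $Y_{q_i}y$ may be purely virtual. Let $R_m(\Q)$ be the infimum of the ratios of these rules. Then $R_1(\Q)=R(\Q)$. Since a market can be left idle, $R_m$ is nonincreasing in $m$.

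\begin{lemma}\label{le:pole}
Let $P(s)=\prod_{j=1}^d(1+\alpha_js)=\sum_{j=0}^d\sigma_js^j$ have real coefficients, with all $\re\alpha_j>0$. Let $t(\nu)$ be a real polynomial divided by $\prod_j(1+\alpha_j^2\nu)$. Suppose that for some $\lambda>0$ and $R\ge1$,
\[
\frac{t(\nu)^2}{\lambda^2\nu}+\lambda^2\nu\,\big(1-t(\nu)\big)^2\le R\qquad\text{for all }\nu>0 .
\]
Then $\lambda/\Gamma\le\sigma_j/\sigma_{j-1}\le\lambda\Gamma$ for some $j\in\{1,\dots,d\}$, where $\Gamma=15\sqrt R$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{th:m}
There are absolute constants $c_1,c_2>0$ such that, for all $m\ge1$ and $0<\gamma<1$,
\[
c_1T^{1/m}\le R_m(\Q_3)\le c_2T^{1/m}.
\]
\end{theorem}
\begin{proof}
Put $\kappa=(1+\gamma)/(1-\gamma)$, so that $T\le\kappa\le4T$.

\emph{Lower bound.} Take an $m$-signal rule with ratio $R<\infty$. Consider $n_A$ loads of type $A=|\Delta|^{-2}$ and $n_B$ loads of type $B=|\Delta|^2$, and let $\nu=n_A/n_B$. The first group has total share
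\[
t(\nu,z)=\nu X_A(\nu Y_A+Y_B)^{-1}U .
\]
On the circle, $L=|t|^2(1+\nu^{-1}|\Delta|^{-4})+|1-t|^2(1+\nu|\Delta|^4)$. By Lemma~\ref{le:freq} and the maximum principle, $t(\nu,\cdot)\in H^\infty$ and
\begin{equation}\label{eq:interior}
\frac{|t(\nu,z)|^2}{\nu|\Delta(z)|^4}+\nu|\Delta(z)|^4\,|1-t(\nu,z)|^2\le R
\end{equation}
for all $|z|<1$ and all rational $\nu>0$. We follow the poles of $t$ in the variable $\nu$ as $z$ varies.

By Cramer's rule, $t=N_0/D_0$, where $N_0$ and $D_0$ are polynomials in $\nu$ of degree at most $m$ with formal power series as coefficients. Let $\mathbb M$ be the field of real meromorphic functions in the disc. The $2m+1$ linear equations $N(\nu)=t(\nu,\cdot)D(\nu)$, $\nu=1,\dots,2m+1$, have a nonzero solution in polynomials $N,D$ of degree at most $m$ over $\mathbb M$. The polynomial $ND_0-N_0D$ has degree at most $2m$ and has $2m+1$ roots, so $t=N/D$. After cancellation, $N$ and $D$ are coprime and $D$ is monic of degree $d\le m$.

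By B\'ezout's identity over $\mathbb M$, the polynomials $N(\cdot,z)$ and $D(\cdot,z)$ are defined and coprime for all $z$ outside a discrete set. For such $z$, \eqref{eq:interior} shows that $D(\cdot,z)$ has no root in $[0,\infty)$. It then extends to all $\nu>0$ by continuity. Write the roots as $-\alpha_j^{-2}$ with $\re\alpha_j>0$, and let $\sigma_j(z)$ be the elementary symmetric functions of $\alpha_1,\dots,\alpha_d$. They are analytic in $z$, because the power sums of the $\alpha_j$ are locally given by contour integrals of $(-\nu)^{-l/2}\,\partial_\nu D/D$.

We claim that $g_j=\sigma_j/\sigma_{j-1}$ has nonnegative real part. By the Gauss--Lucas theorem, the derivatives of $\prod_l(s+\alpha_l)$ of orders $0,\dots,d$ do not vanish at $s=0$. So no $\sigma_j$ vanishes. Adjoining one more number $\alpha_0$ shows that $\sigma_j+\alpha_0\sigma_{j-1}\ne0$ whenever $\re\alpha_0>0$, which proves the claim. The isolated singularities of $g_j$ are therefore removable.

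At nonexceptional real $z$, the $\alpha_j$ are closed under conjugation, so all $\sigma_j$ are positive. Hence $\re g_j>0$ throughout the disc, and $g_j>0$ on $(-1,1)$. Parametrize this interval by $z=(1-e^\tau)/(1+e^\tau)$. The Schwarz--Pick inequality $|g_j'|\le2\re g_j/(1-|z|^2)$ becomes
\begin{equation}\label{eq:sp}
\Big|\frac{d}{d\tau}\ln g_j\Big|\le1 .
\end{equation}
On the other hand,
\[
\Delta(z)=(1+\gamma)e^\tau\,\frac{1+e^{-\tau}/\kappa}{1+e^\tau},
\]
and the last fraction lies in $[1/2,2]$ for $-\ln\kappa\le\tau\le0$. Apply Lemma~\ref{le:pole} with $\lambda=\Delta(z)^2$. For all but finitely many $\tau$ in this interval, some $j\le d$ satisfies
\[
\big|2\tau+2\ln(1+\gamma)-\ln g_j\big|\le\ln(4\Gamma).
\]
By~\eqref{eq:sp}, the expression inside the absolute value has derivative at least $1$. So each $j$ accounts for a set of $\tau$ of length at most $2\ln(4\Gamma)$. It follows that $\ln\kappa\le2m\ln(60\sqrt R)$, and hence $R\ge T^{1/m}/3600$.

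\emph{Upper bound.} Let $\Lambda=\kappa^{1/m}$, and suppose first that $\Lambda\ge2$. The points $s_j=(1-\gamma)\Lambda^j$, $0\le j\le m$, divide the range of $|\Delta|$ into $m$ bands. For $1\le j\le m$ put
\[
\Delta_j=\frac{\Delta+s_{j-1}}{1+\Delta/s_j},\qquad
\omega_j=\sqrt{s_{j-1}s_j},\qquad
K_{q,j}=\Big(\frac a{\omega_j\Delta_j}+b+c\,\omega_j\Delta_j\Big)^{-1}.
\]
Since $\re\Delta>0$, the value $\Delta_j$ lies in the disc with diameter $[s_{j-1},s_j]$. So $\eta=\bar\Delta_j/\omega_j\in\D_\Lambda$, and
\[
1/K_{q,j}=a|\Delta_j|^{-2}\eta+b+c|\Delta_j|^2\eta^{-1}.
\]
Thus $\tilde qK_{q,j}\in\D_\Lambda$, where $\tilde q=a|\Delta_j|^{-2}+b+c|\Delta_j|^2$. By Lemma~\ref{le:disc}, the shares $S_{i,j}=K_{q_i,j}/\sum_lK_{q_l,j}\in H^\infty$ have $L\le\Lambda$ with respect to the types $\tilde q_i$.

Let $r_j=\max\{1,\,s_{j-1}/|\Delta|,\,|\Delta|/s_j\}$. In $\Delta_j/\Delta=(1+s_{j-1}/\Delta)/(1+\Delta/s_j)$, both numerator and denominator have modulus in $[1,2r_j]$. So $\tilde q$ and $q$ differ by a factor of at most $(2r_j)^2$. With respect to the true types, the shares $S_{i,j}$ therefore have $\sqrt L\le4r_j^2\sqrt\Lambda$.

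It remains to divide $C$ among the markets. The polynomial $\psi(u)=u^3[1+3(1-u)+6(1-u)^2]$ satisfies $\psi(u)+\psi(1-u)=1$. Set $\Psi_0=0$, $\Psi_m=1$, and $\Psi_j=\psi\big(s_j/(s_j+\Delta)\big)$ for $0<j<m$. Then
\[
|\Psi_j|\le10\min\{1,s_j/|\Delta|\}^3,\qquad|1-\Psi_j|\le10\min\{1,|\Delta|/s_j\}^3 .
\]
Hence the filters $U_j=\Psi_j-\Psi_{j-1}$ sum to $1$ and satisfy $|U_j|\le20r_j^{-3}$. Take $U=(U_j)$, $Y_q=\operatorname{diag}(K_{q,j})$, and $X_q=(K_{q,1},\dots,K_{q,m})$. The shares are $S_i=\sum_jU_jS_{i,j}$. At each point of the circle, $\sqrt L$ is a norm of the vector of shares, so
\[
\sqrt L\le80\sqrt\Lambda\,\sum_jr_j^{-1}\le80\sqrt\Lambda\Big(1+2\sum_{l\ge0}\Lambda^{-l}\Big)\le400\sqrt\Lambda .
\]
Since $\Lambda\le4T^{1/m}$, this is the required bound. If $\Lambda<2\le\kappa$, use only $\lfloor\log_2\kappa\rfloor$ markets, for which the band ratio lies in $[2,4]$. If $\kappa<2$, then $R_m(\Q_3)\le T<2$ by Theorem~\ref{th:exact}.
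\end{proof}

\section{Numerical Illustration}\label{sec:num}
The table below evaluates Theorem~\ref{th:exact} and Proposition~\ref{pr:central}. Its entries come from the formulas and not from simulation.

\begin{center}
\begin{tabular}{llccc}\hline
Class & Design & $T=10^2$ & $T=10^3$ & $T=10^4$\\\hline
$\Q_2$ & known fleet & $\le2$ & $\le2$ & $\le2$\\
$\Q_2$ & plug-and-play, one signal & $2.9$ & $4.5$ & $6.6$\\
$\Q_3$ & known fleet & $<16$ & $<16$ & $<16$\\
$\Q_3$ & plug-and-play, one signal & $100$ & $1000$ & $10000$\\\hline
\end{tabular}
\end{center}

When all loads penalize only power and ramping, or all penalize only power and energy, one signal loses a modest factor even over long horizons. Once both kinds of load may be present, the worst-case loss equals the horizon. The lower bounds in Theorems~\ref{th:exact} and~\ref{th:m} use only two types of load, in unknown proportions.

\section{Conclusion}\label{sec:conc}
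In the static problem of~\cite{bhz}, one common signal and private knowledge of disutilities suffice for an optimal allocation. For time-varying generation, quadratic dynamic disutilities, and linear time-invariant rules, we have determined exactly how much this architecture loses. The loss is governed by the Helson--Szeg\H{o} constants of the types relative to a common weight, and passive rules are as good as any. For loads that penalize energy, power, and ramping, the loss equals the effective horizon $T$. It becomes bounded if the filters may depend on the fleet. Otherwise, on the order of $\log T$ linear markets are necessary and sufficient.

The lower bounds do not cover time-varying rules, rules that are nonsmooth at the operating point, or fleets of bounded size. The upper bounds do not cover box constraints or measurement noise. It would be of particular interest to know whether a rule that learns the fleet from the frequency can achieve a bounded ratio with one signal.

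\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{le:freq}]
Minimizing~\eqref{eq:opt} at each point of the circle gives
\[
x_i^\star=|W|^2C/q_i,\qquad p^\star(C)=\int|WC|^2 .
\]
If the supremum is finite, the input $C=1$ shows that all $S_i\in H^2$. For such filters, $\sum_if_i(S_iC)=\int L\,|WC|^2$. By the Fej\'er--Riesz theorem, $|C|^2$ ranges over all nonzero, nonnegative, even trigonometric polynomials. Since $L$ and $|W|$ are even, the supremum of the quotient is the essential supremum of $L$. This is finite exactly when all $S_i$ are bounded on the circle, that is, when all $S_i\in H^\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:disc}]
After dividing $p$ by $\sqrt R$, the inclusion reads $|p\zeta-1|^2\le1-1/R$ for all $\zeta\in Z$. For each distribution,
\[
\min_p\mathbb E|p\zeta-1|^2=1-|\mathbb E\zeta|^2/\mathbb E|\zeta|^2 .
\]
So the inclusion implies the moment inequality. For finite $Z$ the converse follows from the minimax theorem, since $\mathbb E|p\zeta-1|^2$ is convex and coercive in $p$ and linear in the distribution. For infinite $Z$, each $\zeta$ confines $p$ to a compact disc. Any finitely many of these discs intersect, so they all do.
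\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:hs}]
Let $\delta_v$ be the supremum of $|\int v\,g_1g_2|$ over analytic polynomials $g_1,g_2$ of unit norm in $L^2(v)$ with $g_2(0)=0$. This is the cosine of the angle between the range and the kernel of $P_+$, so $\chi(v)=1/(1-\delta_v^2)$. Put $\delta=\sqrt{1-1/R}$. The condition $G/v\in\D_R$ means $|v-G/\sqrt R|\le\delta v$. If it holds, then $\int Gg_1g_2=0$ and the Cauchy--Schwarz inequality give $\delta_v\le\delta$.

For the converse we use the following result of Helson and Szeg\H{o}~\cite{hs}; see also~\cite[Ch.~IV, \S3]{garnett}. If $\delta_v<1$, then $v=|H|$ for an outer $H\in H^1$, and
\[
\delta_v=\min_{g\in H^\infty}\|v/H-g\|_\infty .
\]
If $\delta_v\le\delta$, take $G=\sqrt R\,gH$ for a minimizer $g$. Since $v$ is even, replacing $G(z)$ by $\frac12\big(G(z)+\overline{G(\bar z)}\big)$ preserves the inclusion and makes the coefficients real.
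\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:wind}]
Lemma~\ref{le:hs} gives $\chi(v)\le R$. Suppose that $\chi(v)=R'<R$, and take $F\in H^1$ with $F/v\in\D_{R'}$. Let $F_r$ and $v_r$ be the Poisson means at radius $r<1$. By convexity, $F_r/v_r\in\D_{R'}$. Since $v_r\to v$ uniformly, $F_r/v$ lies in the interior of $\D_R$ for $r$ near $1$. Then
\[
G-F_r=v\big[(G/v-\sqrt R)-(F_r/v-\sqrt R)\big],
\]
where the first term in brackets has strictly larger modulus than the second. So $G-F_r$ has winding number $-1$ about the origin. This contradicts the argument principle.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:central}]
We use the Toeplitz corona theorem~\cite{arveson,schubert} in the following form. Let $F_1,\dots,F_n\in H^\infty$. Suppose that every $g\in H^2$ equals $\sum_iF_ig_i$ for some $g_i\in H^2$ with $\sum_i\|g_i\|^2\le M\|g\|^2$. Then there are $G_i\in H^\infty$ with $\sum_iF_iG_i=1$ and $\sum_i|G_i|^2\le M$.

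The function $L$ is unchanged if all types are multiplied by $|\Delta|^2=(1-\gamma)^2+\gamma|1-z|^2$. So we may assume that every $q_i$ is a nonnegative combination of $1$, $|1-z|^2$, and $|1-z|^4$. For $\Q_2$, only the first two occur.

We construct a linear map $E$ on $\ell^2(\mathbb Z)$ that keeps the values of $x$ at negative times, depends only on those values, and satisfies $f_i(Ex)\le Mf_i(x)$ for all $i$. Write $u_j=x^{-1-j}$ for $j\ge0$. For $\Q_2$, set $(Ex)^j=u_j$. This reflection at most doubles the sum of squares of the values and of the first differences, so $M=2$.

For $\Q_3$, we use a discrete form of the reflection of Hestenes~\cite{hestenes}:
\[
(Ex)^{j-1}=u_{\lfloor j/2\rfloor}+u_{\lceil j/2\rceil}-u_{2j},\qquad j\ge0 .
\]
For $j=0$ this agrees with $x^{-1}$. The new values have norm at most $(1+2\sqrt2)\|u\|$. With $u'_j=u_{j+1}-u_j$, the new first differences are
\[
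u'_{\lfloor j/2\rfloor}-u'_{2j}-u'_{2j+1},\qquad j\ge0,
\]
and have norm at most $2\sqrt2\|u'\|$. Put $u''_j=u'_j-u'_{j-1}$ for integers $j\ge1$, and $u''_j=0$ for all other $j$. The second difference of $Ex$ centered at time $j-1$ is
\[
u''_{j/2}-\big(u''_{2j-1}+2u''_{2j}+u''_{2j+1}\big),\qquad j\ge0 .
\]
These have norm at most $(1+2\sqrt2)\|u''\|$. All other values and differences are those of $x$. So $M=1+(1+2\sqrt2)^2=10+4\sqrt2$.

The map $E$ is a projection other than $0$ and $I$. Such a projection satisfies $\|I-E\|=\|E\|$ in any Hilbert norm~\cite{szyld}, and in particular in each norm $\sqrt{f_i}$.

Given $g\in H^2$, put $C=g/W$, $x_i^\star=|W|^2C/q_i$, and $x_i=(I-E)x_i^\star$. Then $x_i\in H^2$, and $\sum_ix_i=C$ because $EC=0$. Moreover,
\[
\sum_i\|W_ix_i\|^2\le M\sum_if_i(x_i^\star)=M\|g\|^2 .
\]
So the Toeplitz corona theorem applies with $F_i=W/W_i$ and $g_i=W_ix_i$. The functions $S_i=F_iG_i$ sum to $1$ and have $L=\sum_i|G_i|^2\le M$. Averaging $S_i(z)$ with $\overline{S_i(\bar z)}$ makes them real without increasing this bound. Lemma~\ref{le:freq} completes the proof.
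\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:pole}]
Replacing $\alpha_j$ by $\alpha_j/\lambda$ and $\nu$ by $\lambda^2\nu$, we may assume $\lambda=1$. All $\sigma_j$ are positive, since $P$ is a product of linear and quadratic factors with positive coefficients.

\emph{Step 1: the even and odd coefficients have comparable sums.} Define
\[
g(\xi)=\frac{t(\xi^2)}{\xi}-\xi\big(1-t(\xi^2)\big),\qquad B(\xi)=\pm\frac{P(\ii\xi)}{P(-\ii\xi)},
\]
with the sign chosen so that $\beta=B(\ii)=|P(-1)|/P(1)$. On the real line, $g$ is real with $|g|\le\sqrt{2R}$, and $B=e^{\ii\theta}$ is unimodular. The denominator of $t(\xi^2)$ is $P(\ii\xi)P(-\ii\xi)$, and the zeros of $P(-\ii\xi)$ lie in the lower half-plane. So $B$, $gB$, and $gB^2$ are bounded and analytic in the upper half-plane.

Suppose $\beta>0$. Then $t(-1)$ is finite, and $g(\ii)=-\ii$. Let $d\varpi=d\xi/(\pi(1+\xi^2))$ be the Poisson measure at $\ii$. Taking real and imaginary parts in the Poisson formula gives
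\[
\int\cos\theta\,d\varpi=\beta,\qquad\int g\sin\theta\,d\varpi=-\beta,\qquad\int g\sin2\theta\,d\varpi=-\beta^2 .
\]
Since $2\sin\theta-\sin2\theta=2\sin\theta\,(1-\cos\theta)$, we obtain
\[
\beta\le2\beta-\beta^2=-2\int g\sin\theta\,(1-\cos\theta)\,d\varpi\le2\sqrt{2R}\,(1-\beta).
\]
The inequality $\beta\le2\sqrt{2R}\,(1-\beta)$ also holds if $\beta=0$.

Let $\Sigma_+\ge\Sigma_-$ be the larger and the smaller of $\sum_{j\text{ even}}\sigma_j$ and $\sum_{j\text{ odd}}\sigma_j$. Then $\beta=(\Sigma_+-\Sigma_-)/(\Sigma_++\Sigma_-)$, so
\begin{equation}\label{eq:parity}
\Sigma_+\le(1+4\sqrt{2R})\,\Sigma_-\le7\sqrt R\,\Sigma_- .
\end{equation}

\emph{Step 2: two consecutive coefficients are comparable.} Suppose not. Then each step $j\in\{1,\dots,d\}$ is either \emph{up}, with $\sigma_j/\sigma_{j-1}>\Gamma$, or \emph{down}, with $\sigma_j/\sigma_{j-1}<1/\Gamma$.

The Hurwitz matrix of a polynomial with positive coefficients and all zeros in the open left half-plane is totally nonnegative~\cite{asner}. Its $2\times2$ minors give $\sigma_{j-1}\sigma_{j+2}\le\sigma_j\sigma_{j+1}$. Hence, if step $j$ is down, so are steps $j+2,j+4,\dots$.

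Let $l<l'$ be positions of local maxima of $(\sigma_0,\dots,\sigma_d)$. Step $l+1$ is down and step $l'$ is up, so $l'-l$ is even. Thus all local maxima occur at indices of one parity. Every other coefficient is reached from a local maximum by successive decreases, each by a factor greater than $\Gamma$. The coefficients of the other parity therefore sum to less than
\[
2\sum_{r\ge1}\Gamma^{-r}\,\Sigma_+=\frac{2\,\Sigma_+}{\Gamma-1}\le\frac{\Sigma_+}{7\sqrt R}.
\]
This contradicts~\eqref{eq:parity}.
\end{proof}
\end{document}
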